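# The Limits of Symmetry Breaking in Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Hoffmann and Orbe showed that the symmetries of a modal formula permute its models. We ask when a group of such permutations can be broken completely, by a formula that keeps exactly one model of each orbit up to modal equivalence. In K this is impossible already for the transposition of two atoms. If models are compared only up to modal depth $d$, the optimal size for this transposition is a tower of $d$ exponentials, even with auxiliary atoms. Our main result concerns formulas without auxiliary atoms: a normal extension of S4 admits complete symmetry breaking for all groups over finitely many atoms if and only if it is contained in none of five explicit, pairwise incomparable logics. Deciding this for S4 plus a given axiom is NP-complete.

## 1 Symmetry Breaking in Automated Theorem Proving

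Suppose that $p$ and $q$ report whether two identical servers are busy. A search through the states of this system need not visit both states in which exactly one server is busy, and the constraint $q\to p$ removes the duplicate. Now suppose that we search through behaviours instead of states. If both servers start idle, the tie must be broken by looking at the possible next states. These may be tied as well, and so on. It is no longer clear that one constraint can remove all duplicates.

Constraints of this kind are called *symmetry breaking predicates*. A predicate is *complete* for a group if it keeps exactly one solution from each orbit. Crawford, Ginsberg, Luks and Roy [6] introduced the lex-leader construction, which gives a complete predicate for every group of propositional symmetries. In propositional logic, therefore, only the cost is at issue. Luks and Roy [12] studied the size of lex-leader formulas. Anders, Brenner and Rattan [1] showed that complete predicates can always be given by circuits of quasi-polynomial size. They also showed that constructing them in polynomial time for row-column symmetries would place graph isomorphism in coNP. Kauers and Seidl [11] developed symmetry breaking for quantified Boolean formulas.

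Areces, Hoffmann and Orbe [2] brought symmetries to modal logic. They proved that the symmetries of a formula permute its models and preserve entailment. For classes of models closed under trees, they extended this to *layered* symmetries, which use a different permutation at each modal depth. Symmetries were later used during search in modal tableaux [3]. Invariance of the set of models is also the fact on which symmetry breaking predicates rest, so one might expect complete predicates to transfer as well. We know of no earlier results on their existence or size in modal logics.

In this paper we show how far the transfer goes. As in [1], a predicate depends on the group and not on an input formula. Complete predicates do not exist in general in K. When models are compared only up to a fixed modal depth they do exist, and we prove non-elementary lower bounds on their size. For K the bounds cover layered groups and are tight up to a factor proportional to the order of the group. They need no complexity assumption, and they allow auxiliary atoms and shared subformulas.

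Our main result settles existence, without auxiliary atoms, for all normal extensions of S4, including the Kripke incomplete ones. The evident sufficient condition is local tabularity. By results of Segerberg [14] and Maksimova [13], an extension of S4 is locally tabular exactly when it is not contained in the single logic Grz.3. We show that complete symmetry breaking is a strictly weaker property, with exactly five maximal counterexamples. The proofs use Fine's normal forms [8] and his methods of maximal points and subframes [9]. Coding hereditarily finite sets by trees is a standard source of non-elementary bounds; see [10].

Section 2 fixes notation. Section 3 defines modal symmetry breaking predicates and gives a criterion for the existence of complete ones. Section 4 proves the size bounds, and Section 5 the classification above S4. Section 6 concludes.

## 2 Modal Logics and Canonical Models

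We refer to [4, 5] for background. We use one modality and Kripke models, which are the relational case of the models of [2]. A *logic* is a normal modal logic. Unless stated otherwise, formulas and models are over a finite set $P$ of $n\ge1$ atoms.

**Definition 1 (Permutation).** A *valuation* is a set of literals containing exactly one of $p,\neg p$ for each $p\in P$. A *permutation* is a bijection $\sigma$ of the literals that commutes with negation. It acts on valuations elementwise, on formulas as a substitution, and on a model by acting on the valuation $V(x)$ of every point $x$.

These are the consistent permutations of [2]. For pointed models, $M\models\varphi$ iff $\sigma M\models\sigma\varphi$ [2, Proposition 3].

**Example 1.** Over $P=\{p,q\}$ we write
$$\mathbf 0=\{\neg p,\neg q\},\qquad \mathbf 1=\{p,q\},\qquad \mathbf a=\{p,\neg q\},\qquad \mathbf b=\{\neg p,q\}.$$
The same symbols denote the corresponding conjunctions. The transposition $(p\ q)$ fixes $\mathbf 0$ and $\mathbf 1$ and exchanges $\mathbf a$ and $\mathbf b$. We let $\gamma_j$ be $\mathbf 0$ for even $j$ and $\mathbf 1$ for odd $j$.

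We write $M\equiv_d N$ if the pointed models $M$ and $N$ agree on all formulas of modal depth at most $d$. Permutations preserve this relation.

**Definition 2 (Types).** Let $U_0$ be the set of valuations, and let $U_{i+1}=U_0\times\mathcal P(U_i)$. The elements of $U_i$ are the *$i$-types*. Their number $t_i$ satisfies
$$t_0=2^n,\qquad t_{i+1}=2^{\,n+t_i}.$$
For $v\in U_0$ let $\chi_v=\bigwedge v$. For $(v,S)\in U_{i+1}$ let
$$\chi_{(v,S)}=\chi_v\wedge\bigwedge_{u\in S}\Diamond\chi_u\wedge\bigwedge_{u\in U_i\setminus S}\neg\Diamond\chi_u .$$

Each pointed model satisfies exactly one $\chi_u$ with $u\in U_i$, and two models satisfy the same one iff they are $\equiv_i$-equivalent [8]. We also regard $v$ as a one-point tree, and $(v,S)$ as the tree with root valuation $v$ and one immediate subtree for each member of $S$. The tree $u$ satisfies $\chi_u$.

**Definition 3 (Canonical model).** For a logic $L$, let $X$ be its canonical model over $P$, whose points are the maximal $L$-consistent sets. A subset of $X$ is *definable* if it is the truth set of a formula. For $x\in X$, let $\sigma x=\{\varphi\mid\sigma^{-1}\varphi\in x\}$.

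If a pointed model $M$ has theory $x$, then $\sigma M$ has theory $\sigma x$. The map $x\mapsto\sigma x$ is an automorphism of the frame of $X$. It preserves definability and satisfies $V(\sigma x)=\sigma V(x)$.

## 3 Modal Symmetry Breaking

No formula separates modally equivalent models, so the objects to choose among are the points of $X$.

**Definition 4 (Symmetry breaking predicate).** Let $G$ be a group of permutations. A formula $\beta$ is a *predicate for $G$ in $L$* if it holds at some point of every $G$-orbit of $X$. It is *complete* if it holds at exactly one point of every orbit.

The first condition says precisely that adding $\beta$ preserves the consistency of every $G$-invariant formula. To see that it is necessary for this, consider $\bigwedge_{\sigma\in G}\neg\sigma\beta$.

**Example 2.** Grz.3 is the logic of finite reflexive chains. On such a chain,
$$\beta=\Box(p\leftrightarrow q)\vee\Diamond(\mathbf a\wedge\Box\neg\mathbf b)$$
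says that the last point where $p$ and $q$ differ, if there is one, satisfies $p$. For $\sigma=(p\ q)$, both $\beta\vee\sigma\beta$ and $\beta\wedge\sigma\beta\to\Box(p\leftrightarrow q)$ are valid. Hence $\beta$ is a complete predicate for $\{\mathrm{id},\sigma\}$ in Grz.3.

**Definition 5 (Bounded permutation).** A permutation $\sigma$ is *bounded in $L$* if there is an $m$ such that $x\equiv_m\sigma x$ implies $x=\sigma x$ for all $x\in X$.

**Proposition 1.** *A group $G$ has a complete predicate in $L$ iff every $\sigma\in G$ is bounded in $L$.*

*Proof.* Let $\beta$ be complete and of modal depth $m$, and let $x\equiv_m\sigma x$. Choose $g\in G$ with $gx\models\beta$. Since $g\sigma x\equiv_m gx$, also $g\sigma x\models\beta$. Hence $g\sigma x=gx$, and $\sigma x=x$.

Conversely, as $G$ is finite, one $m$ works for all its members. Choose one $m$-type $u$ from each orbit of $m$-types, and let $\beta$ be the disjunction of the chosen $\chi_u$. It holds somewhere in every orbit of $X$. If it holds at $x$ and at $\sigma x$, then $x\equiv_m\sigma x$, so $x=\sigma x$. ∎

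**Corollary 1.** *If $L$ is locally tabular, every group has a complete predicate in $L$. If $\{\mathrm{id},(p\ q)\}$ has a complete predicate in $L$, then $\bigwedge_{j\le m}\Box^jp\to\Box^{m+1}p$ belongs to $L$ for some $m$.*

*Proof.* In a locally tabular logic $X$ is finite, so every permutation is bounded.

For the second assertion, let $m$ bound $\sigma=(p\ q)$, and suppose that the formula fails at a point of $X$. Change the model by making $q$ true everywhere. All theorems of $L$ remain true, by closure under substitution. The resulting pointed model $M$ satisfies $M\equiv_m\sigma M$, but $\Box^{m+1}p$ is false in $M$ and true in $\sigma M$. This contradicts the choice of $m$. ∎

Thus the transposition cannot be broken completely in K, KD, KT, KB or KTB.

## 4 Layered Permutations and Bounded Depth

A prover whose input has modal depth $d$ only needs to compare models up to $\equiv_d$. We now weaken completeness accordingly, and we also allow more expressive predicates.

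In this section a predicate may contain auxiliary atoms, auxiliary nominals, the operators $@_i$ and the universal modality. It *accepts* a pointed model if it is true under some interpretation of the auxiliary symbols. Its size $|\beta|$ is the number of its distinct subformulas.

**Definition 6 ($d$-complete predicate).** Let $G$ act on a class $\mathcal C$ of pointed models. A formula $\beta$ is a *$d$-complete predicate for $G$ on $\mathcal C$* if, for all $M\in\mathcal C$:

- $\beta$ accepts $gM$ for some $g\in G$;
- if $g\in G$ and $\beta$ accepts both $M$ and $gM$, then $M\equiv_d gM$.

A predicate must accept a fully symmetric model. If it is small, it cannot notice the loss of one branch of that model.

**Proposition 2.** *Let $\beta$ be a $d$-complete predicate for $G$ on $\mathcal C$ that accepts $M$. Suppose that the points of $M$ other than its root are partitioned into generated submodels $M_u$, for $u\in U$. Write $M-u$ for $M$ without $M_u$, and suppose that the models $M-u$ lie in $\mathcal C$ and are pairwise not $\equiv_d$-equivalent. If $g\in G$ and a bijection $\tau$ of $U$ satisfy $g(M-u)\cong M-\tau u$ for all $u$, then $\tau$ moves at most $2|\beta|$ elements.*

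*Proof.* Fix an interpretation of the auxiliary symbols that makes $\beta$ true. Select the following points:

- for each subformula $\Box\psi$ false at the root, a successor of the root refuting $\psi$;
- for each false subformula $[\mathsf A]\psi$, a point refuting $\psi$;
- for each nominal of $\beta$, the point it names.

Mark $u$ if $M_u$ contains a selected point. At most $|\beta|$ elements are marked.

If $u$ is unmarked, induction on subformulas shows that deleting $M_u$ changes no truth value at the remaining points. Indeed, the root is the only remaining point that can lose successors, and all selected points survive. So $\beta$ accepts $M-u$. By $d$-completeness, whenever $\tau u\ne u$, one of $u$ and $\tau u$ must be marked. ∎

Following [2], a sequence $\bar\sigma=\langle\sigma_0,\dots,\sigma_d\rangle$ of permutations acts on a tree of height at most $d$ by applying $\sigma_i$ at distance $i$ from the root. Sequences are composed componentwise. Constant sequences are the ordinary permutations.

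**Theorem 1.** *Let $d\ge1$, and let $G$ be a group of sequences of length $d+1$, acting on the finite trees of height at most $d$.*

1. *$G$ has a $d$-complete predicate of size $O(|G|\,t_{d-1})$ in the basic modal language over $P$.*
2. *Suppose that for some $\bar\sigma\in G$, the permutation $\sigma_0$ fixes a valuation and $\sigma_i\neq\mathrm{id}$ for some $i\ge1$. Then every $d$-complete predicate has size at least $t_{d-1}/4$.*
3. *If there is no such $\bar\sigma$, then $G$ has a $d$-complete predicate without modalities.*

*Proof.* (1) Write the conjuncts of the formulas $\chi_u$ in a fixed order, associated to the left. The partial conjunctions for $U_i$ then form a binary tree with $t_i$ leaves. So all the $\chi_u$ with $u\in U_i$ and $i<d$ together have $O(t_{d-1})$ subformulas.

The $d$-type of $M$ is given by the string $w(M)$ of truth values of the atoms and of the formulas $\Diamond\chi_u$, for $u\in U_{d-1}$. Each bit of $w(gM)$ is a fixed bit of $w(M)$ or its negation. Hence $w(M)\le_{\rm lex}w(gM)$ can be expressed with $O(t_{d-1})$ further subformulas. The conjunction over $g\in G$ is the lex-leader predicate of [6] for these strings, and it is $d$-complete.

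(2) We first count the types that a sequence moves.

**Claim.** *A sequence of length $i+1$ other than the identity fixes at most half of $U_i$.*

Suppose that its first component sends a literal $l$ to $l'\ne l$. A fixed valuation contains both or neither of $l,l'$, and at most half of the valuations do so. This covers $i=0$. Otherwise, by induction, the rest of the sequence sends some $u\in U_{i-1}$ to $u'\ne u$. If $(v,S)$ is fixed, then $S$ contains both or neither of $u,u'$. This proves the claim.

Now let $\beta$ be $d$-complete, let $\sigma_0v=v$, and let $M_v$ be the tree $(v,U_{d-1})$. For some $g\in G$, the predicate accepts $gM_v\cong M_{g_0v}$. Replacing $v$ by $g_0v$ and $\bar\sigma$ by $g\bar\sigma g^{-1}$, we may assume that it accepts $M_v$.

Let $\tau$ be the action of $\langle\sigma_1,\dots,\sigma_d\rangle$ on $U_{d-1}$. Then $\bar\sigma(M_v-u)\cong M_v-\tau u$, and the trees $M_v-u$ have distinct $d$-types. Proposition 2 and the claim give $2|\beta|\ge t_{d-1}/2$.

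(3) The first components of the members of $G$ act on valuations. Choose one valuation from each orbit, and let $\beta$ say that the root has a chosen valuation. If $M$ and $\bar\sigma M$ satisfy $\beta$, then $\sigma_0$ fixes the root valuation of $M$. All other components of $\bar\sigma$ are then the identity, so $\bar\sigma M=M$. ∎

**Example 3.** For $P=\{p,q\}$ and $G=\{\mathrm{id},(p\ q)\}$, the optimal size is $\Theta(t_{d-1})$. Here $t_0=4$, $t_1=64$ and $t_2=2^{66}$. At depth $0$ the predicate $q\to p$ suffices. At depth $3$ at least $2^{64}$ distinct subformulas are needed.

A similar bound holds for transitive models, reflexive or not. Let $h_0=2$ and $h_{i+1}=2^{h_i}-1$.

**Theorem 2.** *Let $L$ be contained in GL or in Grz, and let $d\ge3$. Every $d$-complete predicate for $\{\mathrm{id},(p\ q)\}$ on the pointed models over finite $L$-frames has size at least $h_{d-3}/4$.*

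*Proof.* Let $H_0=\{\mathbf a,\mathbf b\}$, and let $H_{i+1}$ consist of the nonempty subsets of $H_i$, so that $|H_i|=h_i$. Regard a member of $H_i$ as a tree of height $i$ whose nodes of height $j\ge1$ have valuation $\gamma_j$. As accessibility relation take the transitive closure in the GL case, and the reflexive transitive closure in the Grz case. These are models over $L$-frames.

Put $\alpha_0=\mathbf a\vee\mathbf b$ and $\alpha_{i+1}=\gamma_{i+1}\wedge\Diamond\alpha_i$. By induction, $\alpha_i$ holds at all nodes of height $i$ and at no node of smaller height. Hence $\lambda_i=\alpha_i\wedge\neg\alpha_{i+1}\wedge\neg\Diamond\alpha_{i+1}$ defines the nodes of height $i$. Let $\xi_u=u$ for $u\in H_0$, and for $S\in H_{i+1}$ let
$$\xi_S=\lambda_{i+1}\wedge\bigwedge_{u\in S}\Diamond\xi_u\wedge\bigwedge_{u\in H_i\setminus S}\neg\Diamond\xi_u .$$
For $u\in H_i$, the formula $\xi_u$ has modal depth at most $i+2$ and holds exactly at the nodes whose subtree is $u$.

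Let $e=d-3$, and let $M$ be the tree $H_e\in H_{e+1}$. It is isomorphic to its image under $(p\ q)$, so every predicate accepts it. The formulas $\Diamond\xi_u$, for $u\in H_e$, have modal depth at most $d$ and separate the models $M-u$. The transposition moves both members of $H_0$. As in the claim above, it moves at least half of every $H_i$. Proposition 2 gives the bound. ∎

Theorem 2 applies, for example, to KD, KT, K4, S4, GL and Grz.

## 5 Extensions of S4

We return to Definition 4, with no auxiliary symbols and no bound on modal depth. Throughout this section $L\supseteq\mathrm{S4}$.

We write $x\le y$ if $x$ sees $y$, and $x<y$ if moreover $y\not\le x$. In the latter case $x$ is *below* $y$. A point *sees a set* if it sees one of its members. The set of points seen by $x$ is ${\uparrow}x$, and the set of points that see $A$ is ${\downarrow}A$. A cluster is *proper* if it has at least two points.

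**Definition 7 (The five logics).** Let $\bullet$ be a reflexive point and $\mathsf C_j$ a cluster of $j$ points. Write $F\parallel F'$ for the disjoint union of two frames, and $F+F'$ for the frame in which all of $F$ is placed below all of $F'$. Write $k\cdot F$ for the sum of $k$ copies of $F$. For $k\ge1$, let

$$\begin{aligned}
F^1_k&=k\cdot\mathsf C_2+\bullet\\
F^2_k&=k\cdot\big(\bullet+(\bullet\parallel\bullet)\big)+\bullet\\
F^3_k&=\bullet+\big((\bullet+\bullet)\parallel\bullet\big)+k\cdot\bullet\\
F^4_k&=\bullet+\bullet+(\mathsf C_2\parallel\bullet)+k\cdot\bullet\\
F^5_k&=\mathsf C_2+(\mathsf C_3\parallel\bullet)+k\cdot\bullet .
\end{aligned}$$

Let $\Lambda_i$ be the logic of $\{F^i_k\mid k\ge1\}$. In the last three families, the final chain $k\cdot\bullet$ is the *tail*.

Thus $F^1_k$ is a chain of clusters, $F^2_k$ is a stack of diamonds, and $F^3_k$ is a pentagon whose top is stretched into a chain. Each $F^i_k$ is a p-morphic image of $F^i_{k+1}$. So if $L\not\subseteq\Lambda_i$, then $F^i_k$ fails to be an $L$-frame for all large $k$.

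We first show that each family is an obstruction.

**Proposition 3.** *If $L\subseteq\Lambda_i$ for some $i$, then $\sigma=(p\ q)$ over $P=\{p,q\}$ is not bounded in $L$.*

*Proof.* Given $m$, we construct a pointed model $N$ over an $L$-frame such that $N\equiv_m\sigma N$, although some formula separates $N$ from $\sigma N$. We use the following observation.

(∗) If $x<x'$ and $x\equiv_m x'$ in a model over a preorder, then deleting $x$ preserves the $m$-types of all other points.

This follows by induction on formulas, since $x'$ can replace $x$ as the witness of a diamond.

*Cases $i=1,2$.* Take $k>t_m$. In $F^1_{2k}$, give the proper clusters the valuations $(\mathbf 0,\mathbf 0)$ and $(\mathbf a,\mathbf b)$ alternately, starting from the root, and give the top point $\mathbf 0$. In $F^2_k$, give each incomparable pair the valuations $\mathbf a,\mathbf b$, and give all other points $\mathbf 0$. In both cases the resulting model $M$, pointed at a root, is isomorphic to $\sigma M$.

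The $k$ points with valuation $\mathbf a$ form a strict chain, and two of them have the same $m$-type. Delete the lower of these to obtain $N$. Sending the deleted point to its $\mathbf b$-partner is a p-morphism of frames, so $N$ is over an $L$-frame. By (∗),
$$N\equiv_mM\cong\sigma M\equiv_m\sigma N.$$
Let $\psi_0=\top$ and $\psi_{j+1}=\Diamond(\mathbf b\wedge\Diamond(\mathbf 0\wedge\psi_j))$. Then $N\models\psi_k$. No cluster contains both $\mathbf 0$ and another valuation, so $\psi_k$ requires $k$ distinct $\mathbf b$-points. The model $\sigma N$ has only $k-1$.

*Cases $i=3,4,5$.* Consider the infinite chain $\dots<e_2<e_1$ in which $e_j$ has valuation $\gamma_j$. Choose $1\le j\le k$ with $e_{k+1}\equiv_me_j$. Let $T$ be the chain $e_k<\dots<e_1$, and let $c$ be a point with valuation $\gamma_{k+1}$. Define $N$ over $F^i_k$ as follows, where square brackets denote clusters:

$$\begin{aligned}
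i=3:&\quad \mathbf 0+\big((\mathbf a+c)\parallel\mathbf b\big)+T\\
i=4:&\quad \mathbf 0+\mathbf a+\big([\mathbf a,\mathbf b]\parallel c\big)+T\\
i=5:&\quad [\mathbf 0,\mathbf a]+\big([\mathbf 0,\mathbf a,\mathbf b]\parallel c\big)+T .
\end{aligned}$$

The point of evaluation is the lowest $\mathbf 0$. We have $c<e_j$ and $c\equiv_me_j$, so $N\equiv_mN-c$ by (∗).

The model $N-c$ is bisimilar to a model that is isomorphic to its own $\sigma$-image. For $i=3$, take $N-c$ itself. For $i=4$, merge the lower $\mathbf a$ with the $\mathbf a$ of the cluster. For $i=5$, merge each point of the root cluster with the point of the three-point cluster that has the same valuation. It follows that $N\equiv_m\sigma N$.

Finally, let $\eta_1=\gamma_1$, $\eta_{s+1}=\gamma_{s+1}\wedge\Diamond\eta_s$ and $\eta=\Box(p\leftrightarrow q)\wedge\eta_{k+1}$. In both $N$ and $\sigma N$, the formula $\eta$ holds exactly at $c$. In $N$, some $\mathbf a$-point sees $c$ and no $\mathbf b$-point does. So $\Diamond(\mathbf a\wedge\Diamond\eta)$ is true in $N$ and false in $\sigma N$. ∎

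We now show that there are no other obstructions. **For Propositions 4–7, fix a finite $P$ and a number $k\ge1$.**

The *depth* of $x\in X$ is the supremum of the numbers $j$ for which there is a chain $x=x_1<\dots<x_j$. A point $x\in D$ is *maximal in $D$* if no $y\in D$ satisfies $x<y$. We use the following standard facts about canonical models of extensions of S4 over finitely many atoms; see [9] and [5, Chapters 8 and 10].

- **(C1)** Distinct points are separated by a definable set, and so are not bisimilar. If $x\not\le y$, some definable set contains $y$ and is not seen by $x$.
- **(C2)** Every point of a definable set $D$ sees a maximal point of $D$.
- **(C3)** For each finite $j\ge1$, there are finitely many points of depth $j$, and each forms a definable singleton. Every point of depth greater than $j$ sees one of them.

By (C1), distinct points of a cluster have distinct valuations.

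Call a point *shallow* if its depth is at most $k$, and *deep* otherwise. Both sets are definable by (C3). Call a cluster *exposed* if there is a definable set in which all its points are maximal.

A *cone* is a set $Y={\uparrow}r$ with $r\in X$. Its definable subsets are the intersections of $Y$ with definable sets. The next notion is Fine's subreduction [9], written in terms of its fibres.

**Definition 8 (Copies and gaps).** A *copy* of a finite preorder $F$ in a cone $Y$ is a family $(A_u)_{u\in F}$ of nonempty, pairwise disjoint, definable subsets of $Y$ such that a point of $A_u$ sees $A_v$ iff $u\le v$. The *trace* of $z\in Y$ is the upset $S(z)=\{v\in F\mid z\text{ sees }A_v\}$.

A nonempty upset $S$ of $F$ is a *gap* if it is neither of the form ${\uparrow}u$, nor of the form ${\uparrow}w\setminus\{w\}$ with $w$ a greatest lower bound of $S$.

**Example 4.** The frames $F^1_k$, $F^2_k$ and $F^4_k$ have no gaps. Name the three middle points of $F^3_k$ so that $x<c$ and $y$ is incomparable with both. Its only gap is ${\uparrow}c\cup{\uparrow}y$. The only gap of $F^5_k$ is the complement of its root cluster.

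**Proposition 4.** *If a cone $Y$ contains a copy of $F=F^i_k$ in which no trace is a gap, then $F$ is an $L$-frame.*

*Proof.* Define $f:Y\to F$ by $f(z)=u$ for $z\in A_u$. For all other $z$, let $f(z)$ depend only on $S(z)$:

- if $S(z)=\emptyset$, it is the top point of $F$;
- if $S(z)={\uparrow}u$ for some $u$, it is a fixed such $u$;
- otherwise it is the greatest lower bound $w$ with $S(z)={\uparrow}w\setminus\{w\}$.

The map $f$ is onto, and its fibres are definable. In every case ${\uparrow}f(z)=S(z)\cup\{f(z)\}$, and this set is contained in $f({\uparrow}z)$.

Now let $z\le z'$, so that $S(z')\subseteq S(z)\subseteq{\uparrow}f(z)$. The point $f(z')$ is the top point, a member of $S(z')$, or the greatest lower bound of $S(z')$. In each case $f(z)\le f(z')$. So $f$ is a p-morphism.

Every valuation on $F$ therefore pulls back to a definable valuation on $Y$. Since $L$ is closed under substitution, $F$ validates $L$. ∎

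**Proposition 5.** *Let $F$ be a finite nonempty set of deep points of a cone $Y$, with the induced order. Suppose that every cluster containing two points of $F$ is exposed. Then $Y$ contains a copy of $F$ that consists of deep points and has $u\in A_u$ for all $u$. This copy extends to copies of $F+\bullet$ and of $F+k\cdot\bullet$.*

*Proof.* We work inside $Y$. By (C1), choose pairwise disjoint definable sets $B_u\ni u$ of deep points such that $u$ does not see $B_v$ whenever $u\not\le v$.

We define the $A_u$ one cluster $K$ of $F$ at a time, from the top down. For $u\in K$, let
$$B'_u=\Big(B_u\cap\bigcap_{u<v}{\downarrow}A_v\Big)\setminus\bigcup_{u\not\le v}{\downarrow}B_v .$$
This set contains $u$. If $K=\{u\}$, put $A_u=B'_u$.

Otherwise, take a definable set $D$ in which all points of $K$ are maximal. Let $J$ be the set of those $z$ such that every point of $D$ seen by $z$ sees $B'_v\cap D$ for all $v\in K$. The set $J$ is a definable upset. It contains $K$, because a point of $D$ seen from $K$ lies in the same cluster as $K$. Put $A_u=B'_u\cap D\cap J$. For $v\in K$, a point of $A_u$ sees a point of $B'_v\cap D$. That point lies in $J$, and hence in $A_v$. The remaining conditions on a copy hold by the definition of $B'_u$.

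To extend the copy, add the set of points of $Y$ of depth $1$, or the $k$ sets of points of depth $k,\dots,1$. These satisfy the conditions by (C3). ∎

Excluding the five frames forces the deep part of every cone to be almost a chain.

**Proposition 6.** *Suppose that none of $F^1_k,\dots,F^5_k$ is an $L$-frame, and let $Y={\uparrow}r$.*

1. *The deep points of $Y$ are partitioned into linearly ordered* levels. *Each level is a union of pairwise incomparable clusters, and each of its points is below every point of every higher level.*
2. *Fewer than $2k$ levels are* wide, *that is, contain more than one cluster.*
3. *Fewer than $k$ levels contain an exposed proper cluster.*
4. *If a wide level $\ell$ contains an exposed proper cluster $C$, then the points of $Y$ below $\ell$ form exactly the cluster $C_r$ of $r$. If moreover $|C|\ge3$, then $C_r=\{r\}$.*

*Proof.* (1) Suppose that $Y$ has deep points $x<c$ and $y$, with $y$ incomparable with both. Then $r<x$ and $r<y$. Proposition 5 applied to $\{r,x,c,y\}$ gives a copy of $F^3_k$. Let $Z$ be the set of points of $Y$ that see $A_c$ and $A_y$ but not $A_x$. These are the points whose trace is the gap.

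Suppose first that some $r'\in Y$ sees $A_x$ and $A_y$ but not $Z$. Restrict the copy to ${\uparrow}r'$, replacing $A_r$ by the set of points of ${\uparrow}r'$ that see both $A_x$ and $A_y$. This is a copy of $F^3_k$ in which no trace is a gap.

Otherwise, every point of $Y$ that sees $A_x$ and $A_y$ sees $Z$. In particular, all points of $A_r$ see $Z$. Points of $A_y$ do not see $Z$, since they do not see $A_c$. Points of $A_x$ and of the tail do not see $Z$, since they do not see $A_y$. Points of $Z$ see $A_y$ and the tail, but neither $A_x$ nor $A_r$. So $A_r,Z,A_y,A_x$, in the roles of $r,x,c,y$ and with the same tail, form a copy of $F^3_k$. By the assumption of this case, no trace is a gap.

Both cases contradict Proposition 4, so there are no such $x,c,y$. Hence the relation "neither $x<y$ nor $y<x$" is transitive on the deep points of $Y$. That is, $<$ is a strict weak order on them, and the classes of this relation are the required levels.

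(2) Given $2k$ wide levels, choose alternately one point and two incomparable points from them, starting with the lowest. Propositions 5 and 4 then make $F^2_k$ an $L$-frame.

(3) Given $k$ such levels, choose two points of an exposed cluster in each. In the same way, $F^1_k$ is an $L$-frame.

(4) Choose $c\in\ell\setminus C$. As $r$ sees both $C$ and $c$, it is below $\ell$. If $r<w$ for some $w$ below $\ell$, then $r$, $w$, two points of $C$ and $c$ give a copy of $F^4_k$. This contradicts Proposition 4, and the first assertion follows.

Next let $A,A'\subseteq Y$ be sets of deep points that both meet $\ell$, such that no point of either sees the other. Neither set meets a level above $\ell$, and no cluster of $\ell$ meets both. Therefore
$$Y\cap{\downarrow}A\cap{\downarrow}A'=C_r. \tag{†}$$
Proposition 5, applied to $c$ and one point of $C$, supplies definable sets $A,A'$ of this kind. So $C_r$ is exposed.

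Suppose that $|C|\ge3$ and $|C_r|\ge2$. Two points of $C_r$, three points of $C$ and $c$ give a copy of $F^5_k$. By (†), a point that sees both $A_c$ and some $A_u$ with $u\in C$ lies in $C_r$, so its trace is the whole frame. Thus no trace is a gap, which contradicts Proposition 4. ∎

There may be infinitely many levels, and a formula need not be able to locate them all. We show that it can inspect, from the top down, the levels on which a given permutation matters.

**Proposition 7.** *If none of $F^1_k,\dots,F^5_k$ is an $L$-frame, then every permutation $\sigma$ is bounded in $L$.*

*Proof.* The *label* of $x\in X$ is the pair consisting of $V(x)$ and the set of shallow points seen by $x$. By (C3) there are finitely many labels, and the points with a given label form a definable set. The permutation $\sigma$ acts on labels, sending the label of $x$ to that of $\sigma x$. Call a deep point *active* if $\sigma$ moves its label.

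We define a sequence of subsets of $X$. Let $D_0$ be the set of deep points. Given $D_j$, let:

- $E_j$ be the set of points that see an active point of $D_j$;
- $E_{j,\Gamma}$, for a set $\Gamma$ of labels, be the set of $z\in E_j$ such that, for every $y\in E_j\cap{\uparrow}z$, the labels occurring in $E_j\cap{\uparrow}y$ are exactly those in $\Gamma$;
- $D_{j+1}=E_j\setminus\bigcup_\Gamma E_{j,\Gamma}$.

All these sets are definable. The sets $D_j$ and $E_j$ are $\sigma$-invariant, and $\sigma E_{j,\Gamma}=E_{j,\sigma\Gamma}$. Choose $m$ so that formulas of modal depth at most $m$ define all label classes and all sets ${\downarrow}E_{j,\Gamma}$ with $j<3k$.

Let $r\equiv_m\sigma r$. We must show that $r=\sigma r$. By the choice of $m$, the label of $r$ is fixed by $\sigma$, and for $j<3k$,
$$r\text{ sees }E_{j,\Gamma}\iff r\text{ sees }E_{j,\sigma\Gamma}. \tag{‡}$$

If $r$ is shallow, equality of labels puts $r$ and $\sigma r$ in one cluster with one valuation, so they are equal. Assume that $r$ is deep, and consider the levels of $Y={\uparrow}r$.

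The *label set* of a cluster is the set of labels of its points. Two clusters of one level with the same label set see the same points outside themselves. They are therefore bisimilar, and equal by (C1). Call a level *symmetric* if $\sigma$ permutes the label sets of its clusters. A level without active points is symmetric.

**Claim 1.** *Every level of $Y$ is symmetric.*

Let $I_j$ be the following statement: $D_j\cap Y$ is a union of levels, all other levels are symmetric, and at least $j$ of those other levels are wide or contain an exposed proper cluster.

The statement $I_0$ is true, and $I_{3k}$ is false by Proposition 6(2,3). It suffices to show that, for $j<3k$, $I_j$ implies either $I_{j+1}$ or the claim.

Assume $I_j$. If $D_j\cap Y$ has no active point, the claim holds. Otherwise, by (C2), $Y$ contains a point that is maximal among the active points of $D_j$. Let $\ell\subseteq D_j$ be its level. The levels above $\ell$ are symmetric, because each lies outside $D_j$ or has no active point.

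Call a cluster of $\ell$ active if it contains an active point. Then $E_j\cap Y$ consists of the active clusters of $\ell$ and all levels below $\ell$. In particular, the points of the active clusters are maximal in $E_j$, so these clusters are exposed.

An active cluster with label set $\Gamma$ is contained in $E_{j,\Gamma}$. Conversely, a point of $E_{j,\Gamma}\cap Y$ sees an active cluster, and every active cluster that it sees has label set $\Gamma$. So $r$ sees $E_{j,\Gamma}$ iff $\Gamma$ is the label set of an active cluster. By (‡), $\sigma$ permutes these label sets. It fixes those of the other clusters of $\ell$, so $\ell$ is symmetric.

If there is only one active cluster, its label set is $\sigma$-invariant and contains a moved label, so that cluster is proper. Thus $\ell$ is wide or contains an exposed proper cluster.

If no point of $Y$ below $\ell$ lies in any $E_{j,\Gamma}$, then $D_{j+1}\cap Y$ is the union of the levels below $\ell$, and $I_{j+1}$ holds.

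It remains to consider a point $z\in Y\cap E_{j,\Gamma}$ below $\ell$. It sees every active cluster, so all of them have label set $\Gamma$. Hence there is just one active cluster $C$, it is proper, and $\sigma\Gamma=\Gamma$. All points of $E_j\cap{\uparrow}z$ have labels in $\Gamma$.

Suppose that $\ell=C$. Send each point of $E_j\cap{\uparrow}z$ to the point of $C$ with the same label, and fix the other points of ${\uparrow}z$. A point of $E_j\cap{\uparrow}z$ and its image both see all of $C$. Outside $E_j$, both see exactly the levels above $\ell$ and the shallow points listed in their common label. So this map is a bisimulation. It relates $z\notin C$ to a point of $C$, which contradicts (C1).

Hence $\ell$ is wide. By Proposition 6(4), the points below $\ell$ form the cluster $C_r$. So $z$ sees $r$, and the label of $r$ lies in $\Gamma$. This label is fixed by $\sigma$, and $\Gamma$ also contains at least two moved labels. Thus $|C|\ge3$, and Proposition 6(4) gives $C_r=\{r\}$. The only level below $\ell$ is then $\{r\}$, which is symmetric. This proves Claim 1.

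**Claim 2.** *$\sigma r=r$.*

Define $\pi:Y\to Y$ as follows. For shallow $x$, let $\pi x=\sigma x$. This point is in $Y$, because the label of $r$ is fixed. For deep $x$, let $\Gamma$ be the label set of its cluster. By Claim 1, the level of $x$ has a unique cluster with label set $\sigma\Gamma$. Let $\pi x$ be the point of that cluster whose label is the $\sigma$-image of the label of $x$.

The map $\pi$ is a bijection, and it preserves and reflects $\le$. Between deep points this holds because $\pi$ permutes the clusters within each level. Between shallow points it holds because $\sigma$ is an automorphism. From deep to shallow points it holds by the definition of labels, and no shallow point sees a deep one.

Moreover $V(\pi x)=\sigma V(x)$. Also $\pi r=r$, since the level of $r$ is $C_r$ and the label of $r$ is fixed. So $\pi$ is an isomorphism from the pointed model $\sigma(Y,r)$ onto $(Y,r)$. Their theories, $\sigma r$ and $r$, are equal. ∎

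None of the five logics can be omitted.

**Proposition 8.** *The logics $\Lambda_1,\dots,\Lambda_5$ are pairwise incomparable.*

*Proof.* By Fine's frame formulas [7], a finite rooted preorder validates $\Lambda_i$ only if it is a p-morphic image of a rooted generated subframe of some $F^i_k$. The following properties of finite rooted preorders pass to such images:

- $(a_j)$ there are at most $j$ proper clusters;
- $(b_j)$ at most $j$ points are incomparable with some point;
- $(c)$ no point is incomparable with both members of a pair $x<x'$;
- $(d)$ no point outside the root cluster sees two incomparable points.

They clearly pass to rooted generated subframes. Under a p-morphism, a proper cluster is the image of the cluster of any maximal point in its preimage. Preimages of incomparable points are incomparable, and successors lift by the back condition. This gives preservation under images.

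The families satisfy these properties for all $k$:

| Family | Properties |
|---|---|
| $F^1_k$ | $(b_0)$ |
| $F^2_k$ | $(a_0)$, $(c)$ |
| $F^3_k$ | $(a_0)$, $(b_3)$ |
| $F^4_k$ | $(a_1)$, $(b_3)$, $(c)$ |
| $F^5_k$ | $(a_2)$, $(b_4)$, $(c)$, $(d)$ |

The frames $F^1_3,\dots,F^5_3$ have $3,0,0,1,2$ proper clusters, respectively, and $0,6,3,3,4$ points that are incomparable with some point. Also $F^3_3$ violates $(c)$, and $F^4_3$ violates $(d)$. So for $j\ne i$, the frame $F^j_3$ violates a property in row $i$, and $\Lambda_i\not\subseteq\Lambda_j$. ∎

We can now state the main result.

**Theorem 3.** *For a normal modal logic $L\supseteq\mathrm{S4}$, the following are equivalent.*

1. *Every group of permutations over every finite set of atoms has a complete predicate in $L$.*
2. *The group $\{\mathrm{id},(p\ q)\}$ over $\{p,q\}$ has a complete predicate in $L$.*
3. *$L$ is contained in none of $\Lambda_1,\dots,\Lambda_5$.*

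*These five logics are exactly the maximal normal extensions of S4 for which (1) fails.*

*Proof.* Clearly (1) implies (2). By Propositions 1 and 3, (2) implies (3). Under (3), there is a $k$ for which none of the five frames is an $L$-frame, and (1) follows from Propositions 7 and 1. The last assertion follows from Proposition 8. ∎

**Example 5.** Complete symmetry breaking fails in S4.3, which is contained in $\Lambda_1$, and in Grz, which is contained in $\Lambda_2$. It holds for all groups in their join Grz.3, since each $F^i_k$ has a proper cluster or two incomparable points. As Grz.3 is not locally tabular, the sufficient condition of Corollary 1 is not necessary.

**Corollary 2.** *Given a formula $\psi$, it is NP-complete to decide whether the least normal extension $\mathrm{S4}\oplus\psi$ of S4 containing $\psi$ satisfies the conditions of Theorem 3.*

*Proof.* Condition (3) says that for each $i$, the formula $\psi$ is refuted on some $F^i_k$. Each of these frames has the form $H+k'\cdot B+\bullet$, where $H$ (possibly empty) and the block $B$ depend only on $i$, and $k'\in\{k-1,k\}$.

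Take a refuting model with $k'>|\psi|$. For each subformula of $\psi$, mark the highest block in which it is false somewhere, if there is one. Delete an unmarked block. A point that sees the deleted block sees all points of the higher blocks, so by induction all subformulas keep their truth values at the remaining points. In addition, $\psi$ is still false somewhere. Hence $k\le|\psi|+1$ suffices, and five refuting models form a certificate of polynomial size.

For hardness, let $\theta$ be a propositional formula and $q$ a new atom, and put $\psi=\neg\theta\vee(q\to\Box q)$. If $\theta$ is unsatisfiable, then $\mathrm{S4}\oplus\psi=\mathrm{S4}$, which fails (3). If $\theta$ is satisfiable, substituting a satisfying assignment yields $q\to\Box q$. This formula belongs to no $\Lambda_i$, so (3) holds. ∎

## 6 Conclusions and Further Work

By [2], modal symmetries preserve entailment just as propositional ones do. The analogy stops at complete symmetry breaking. In K, K4, KT and S4, a single transposition has no complete predicate, and completeness up to modal depth $d$ requires size non-elementary in $d$. Above S4, existence is decided by five families of finite frames, and the transposition of two atoms is already a test for all groups.

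These results concern complete predicates that depend only on the group. They leave room for incomplete predicates, for predicates tailored to an input formula, and for dynamic methods such as [3].

We leave two questions open. The first is to extend Theorem 3 to logics above K4, where irreflexive points prevent several of the p-morphisms used here. The second is to find the corresponding classification when auxiliary atoms are allowed, as they are in Theorems 1 and 2.
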